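# Enforcement of Strong State-Based Opacity by Behavior-Preserving Rewiring of Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Zhang, and Li enforce strong state-based opacity by disabling controllable transitions. They leave open how to enforce it by also adding and replacing transitions, so that the system keeps its full behavior. We solve this problem for nondeterministic finite-state automata in the following form: controllable transitions may be changed freely, finitely many non-secret states may be added, the uncontrollable transitions are fixed, and the generated language must not change. For strong infinite-step opacity, the strongest of their four notions, the problem is EXPSPACE-complete with no assumption on the events. For strong current-state opacity, strong initial-state opacity, and their strong $K$-step opacity with any fixed $K\ge1$, it is undecidable, even with one controllable event and two observable events. For every notion, we determine exactly which combinations of controllable, uncontrollable, observable, and unobservable events make the problem decidable.

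## 1 Introduction

A system is opaque if an intruder who knows its model and sees some of its events cannot establish a secret. The strong state-based notions require an innocent explanation of an observation to avoid secret states over a whole stretch of time. They go back to Falcone and Marchand [3]. They include strong infinite-step opacity (Inf-SSO) [4], strong current-state and initial-state opacity (SCSO and SISO) [2], and the strong $K$-step opacity ($K$-SSO) of Han, Zhang, and Li [1].

The usual ways of enforcing opacity change either what the system does or what it shows. Supervisory control removes behavior [4, 5, 6]. Padding with dummy runs adds behavior [7]. Insertion functions, masks, and delays alter the information sent to the intruder [3, 8, 9, 10].

The mechanism of [1] edits the automaton itself, once, before it runs. It only deletes controllable transitions, so it generally loses behavior. The conclusion of [1] therefore proposes to disable, add, and replace transitions without creating new behavior, for systems that must execute their full behavior. Such a modification is attractive because it generates exactly the original event sequences and needs no device at the output. To our knowledge, no decidability or complexity result for this proposal has appeared.

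We formalize the proposal as *rewiring*. The input is the same as in the enforcement problem of [1]. Our contributions are the following.

- For Inf-SSO we give a sound and complete synthesis algorithm that needs no assumption on the events. If an $n$-state system has a solution, it has one with at most $n2^{n^2}$ additional states. Existence of a solution is EXPSPACE-complete.
- For SCSO, SISO, and $K$-SSO with any fixed $K\ge1$, existence is undecidable, although each of these notions is weaker than Inf-SSO. One controllable event and two observable events suffice.
- We classify all cases by the types of events present. For SCSO, SISO, and $K$-SSO with $K\ge2$, undecidability arises exactly when observable controllable events and unobservable uncontrollable events are both allowed. For $1$-SSO, observable uncontrollable events must be allowed as well.

**Remark 1.** The closest technical work concerns language equations. Our upper bounds use the saturation idea behind Conway's solution of the regular matching problem [11], whose equality version Bala proved EXPSPACE-complete [12]; see [13] for an account. Saturation is designed for constraints with a constant side. Opacity compares two languages that both depend on the rewiring, and we determine when saturation can still be made to preserve it.

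Our undecidability proof starts from theorems of Jeż and Okhotin on conjunctive grammars [17, 18]. The main difficulty is that a rewiring may connect any state to any other. We construct a system whose language forces every rewiring to respect a prescribed layout, while leaving selected parts free.

Section 2 fixes notation, and Section 3 states the problem and the main theorem. Sections 4 and 5 treat the decidable and undecidable cases. Section 6 concludes.

## 2 Preliminaries

A system is a nondeterministic finite-state automaton (NFA) $G=(X,\Sigma,\delta,X_0)$ with secret states $X_S\subseteq X$. We write $n=|X|$. The events are partitioned into observable and unobservable ones, $\Sigma=\Sigma_o\cup\Sigma_{uo}$, and into controllable and uncontrollable ones, $\Sigma=\Sigma_c\cup\Sigma_{uc}$. A transition has the attributes of its event. The projection $P$ erases unobservable events, and $Pr$ denotes prefix closure.

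A *run* is a finite path from an initial state. The language $\mathcal L(G)$ consists of the strings of runs. The *observation* of a run is the projection of its string.

A path is *non-secret* if it contains no secret state. The *depth* of a visit to a state is the number of observable events that follow it in the run. A run is *$k$-clean* if it has a non-secret suffix containing exactly $k$ observable events. This suffix may be a single state.

**Definition 1** ([1, Definitions 3 and 5]). The system $G$ is

1. *SCSO* if every run ending in $X_S$ has the observation of some non-secret run;
2. *SISO* if every run starting in $X_S$ has the observation of some non-secret run;
3. *Inf-SSO* if every run has the observation of some non-secret run;
4. *$K$-SSO* if, for each $k\le K$, every run with a secret visit at depth $k$ has the observation of some $k$-clean run.

In each case we call the second run a *cover* of the first. Item 3 is equivalent to the formulation in [1] because a non-secret run covers itself. Inf-SSO implies the other notions, and $0$-SSO is standard current-state opacity. All these properties are decidable for a given system [1, 2].

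## 3 Enforcement by rewiring

### 3.1 Problem formulation

**Definition 2.** A *rewiring* of $G$ is an NFA $G'=(X',\Sigma,\delta',X_0)$ with $X\subseteq X'$ that has the same secret states and exactly the same uncontrollable transitions as $G$. The states in $X'\setminus X$ are called *fresh*.

**Problem 1.** Given $G$, $\Sigma_o$, $\Sigma_c$, and $X_S$, decide whether some rewiring $G'$ satisfies $\mathcal L(G')=\mathcal L(G)$ and the opacity notion of interest. Such a rewiring is called a *solution*.

**Remark 2.** The proposal in [1] is informal and does not say whether states may be added. Without fresh states there are finitely many candidates, and exhaustive search decides the question. With them, a transition can be replaced by an arbitrary finite module of controllable transitions. Uncontrollable transitions can be neither removed nor copied.

**Example 3.1.** The system in Fig. 1 of [1] has initial state $0$, secret states $5$ and $7$, and branches
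$$0\xrightarrow{a}1\xrightarrow{u}2,\qquad 0\xrightarrow{a}3\xrightarrow{u}4\xrightarrow{b}5,\qquad 0\xrightarrow{u}6\xrightarrow{a}7\xrightarrow{b}8 .$$
It has a $b$-loop at $2$, a $c$-loop at $5$, and both loops at $8$. Only $u$ is unobservable, and only $c$ is uncontrollable. In [1], $2$-SSO is enforced by disabling $4\xrightarrow{b}5$ and $7\xrightarrow{b}8$, which removes every string containing $c$.

Instead, add a fresh state $9$ and the transitions $6\xrightarrow{a}9\xrightarrow{b}8$. The language is unchanged. The set of observations is $Pr(ab\{b,c\}^*)$, and non-secret runs now produce all of it. Thus this rewiring is even Inf-SSO.

### 3.2 The main result

There are four *types* of events, according to controllability and observability. An *architecture* is a set of types. It restricts Problem 1 to systems whose events all have types in that set. Assumptions such as $\Sigma_c\subseteq\Sigma_o$ are architectures.

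**Theorem 3.2.** *Fix an opacity notion and an architecture. Problem 1 is decidable, with computable solutions, except in the cases listed below, where it is undecidable.*

| Notion | Undecidable exactly when the architecture allows |
|---|---|
| Inf-SSO, $0$-SSO | (never undecidable) |
| $1$-SSO | all of $\Sigma_c\cap\Sigma_o$, $\ \Sigma_{uc}\cap\Sigma_{uo}$, and $\Sigma_{uc}\cap\Sigma_o$ |
| SCSO, SISO, $K$-SSO with $K\ge2$ | both $\Sigma_c\cap\Sigma_o$ and $\Sigma_{uc}\cap\Sigma_{uo}$ |

*For Inf-SSO with unrestricted events, Problem 1 is EXPSPACE-complete.*

The decidable cases follow from Theorem 4.2, the complexity from Theorem 4.4, and the undecidable cases from Theorem 5.1.

## 4 The decidable cases

### 4.1 The saturated rewiring

For $w,w'\in\Sigma_c^*$, write $w\equiv w'$ if $\delta(x,w)=\delta(x,w')$ for all $x\in X$. This congruence has index at most $2^{n^2}$. Replacing a factor of a string by an $\equiv$-equivalent one does not affect membership in $\mathcal L(G)$.

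Let $G'$ be a rewiring with $\mathcal L(G')\subseteq\mathcal L(G)$. Let $\approx$ be a congruence on $\Sigma_c^*$ of finite index $I$ that refines $\equiv$. For $x,y\in X$, define
$$W_x=\{w\in\Sigma_c^+:\ \delta'(x,w')\neq\emptyset\text{ for some }w'\in\Sigma_c^+\text{ with }w'\approx w\},$$
$$W_{x,y}=\{w\in\Sigma_c^+:\ y\in\delta'(x,w')\text{ for some }w'\in\Sigma_c^+\text{ with }w'\approx w\}.$$

The *saturated rewiring* $\bar G$ has a fresh state $\langle x,w\rangle=(x,[w]_\approx)$ for each $x\in X$ and each nonempty $w\in Pr(W_x)$. Put $\langle x,\epsilon\rangle=x$. Its controllable transitions are
$$\langle x,w\rangle\xrightarrow{\sigma}\langle x,w\sigma\rangle\quad\text{if }w\sigma\in Pr(W_x),\qquad\quad \langle x,w\rangle\xrightarrow{\sigma}y\quad\text{if }w\sigma\in W_{x,y}.$$
These are well defined because $\approx$ is a congruence. There are at most $nI$ fresh states.

**Lemma 4.1.**

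1. *Let $\tau'$ be a run of $G'$ with string $v_0'\sigma_1v_1'\cdots\sigma_rv_r'$, where $\sigma_i\in\Sigma_{uc}$ and $v_i'\in\Sigma_c^*$. Let $v_i\approx v_i'$, with $v_i$ empty exactly when $v_i'$ is. Then $\bar G$ has a run with string $v_0\sigma_1v_1\cdots\sigma_rv_r$ that has the same initial state and uncontrollable transitions as $\tau'$. All its other states are fresh.*
2. *Every run $\rho$ of $\bar G$ has an extension $\rho^+$ through fresh states, equal to $\rho$ if $\rho$ ends in $X$, with the following property. Cut $\rho^+$ into pieces at its visits to $X$. Each controllable piece can be replaced by a path of $G'$ with an $\approx$-equivalent string and the same endpoints in $X$. The result is a run $\rho'$ of $G'$.*
3. *$\mathcal L(G')\subseteq\mathcal L(\bar G)\subseteq\mathcal L(G)$.*

*Proof.* By construction, $W_{x,y}$ is the set of strings of nonempty controllable paths of $\bar G$ from $x$ to $y$ whose inner states are fresh. Likewise, the nonempty words of $Pr(W_x)$ are the strings of nonempty paths from $x$ all of whose later states are fresh.

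For item 1, initial states and endpoints of uncontrollable transitions lie in $X$. So a nonempty $v_i$ belongs to the appropriate $W_{x,y}$ if $i<r$, and to the appropriate $W_x$ if $i=r$.

For item 2, if the last piece of $\rho$ starts at $x$ and ends in a fresh state, extend it until its string lies in $W_x$. Then apply the definitions of $W_x$ and $W_{x,y}$ to each controllable piece.

Item 1 gives the first inclusion of item 3. The string of $\rho'$ lies in $\mathcal L(G)$. Since $\approx$ refines $\equiv$, so does the string of $\rho^+$, and hence that of its prefix $\rho$. ∎

We call the run of item 1 a *lift* of $\tau'$, and the *plain lift* when $v_i=v_i'$ for all $i$. At each position, the plain lift is in the same state as $\tau'$ or in a fresh state. Hence it is non-secret, or $k$-clean, whenever $\tau'$ is.

### 4.2 An upper bound on the number of fresh states

**Theorem 4.2.** *Suppose that Problem 1 has a solution. It has one with at most $n2^{n^2}$ fresh states in each of the following cases:*

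- *(a) the notion is Inf-SSO or $0$-SSO;*
- *(b) $\Sigma_c\cap\Sigma_o=\emptyset$, for any notion;*
- *(c) the notion is $1$-SSO and $\Sigma_{uc}\cap\Sigma_o=\emptyset$.*

*It has one with at most $n2^{n^2}2^{2^{n^2}}(|\Sigma|+1)^{K+1}$ fresh states in the following case:*

- *(d) $\Sigma_{uc}\cap\Sigma_{uo}=\emptyset$, for any notion, where $K=0$ for the notions other than $K$-SSO.*

*Proof.* Let $G'$ be a solution. By Lemma 4.1, $\mathcal L(\bar G)=\mathcal L(G')=\mathcal L(G)$ for every choice of $\approx$. It remains to cover each run $\rho$ of $\bar G$ that needs a cover. Let $\alpha$ be its observation. In cases (a)–(c), take $\approx$ to be $\equiv$.

**(a)** The system $G'$ also has a run with observation $\alpha$. Under Inf-SSO it has a non-secret one. Under $0$-SSO it has a $0$-clean one: either the given run ends in a non-secret state, or its cover does. The plain lift of this run covers $\rho$.

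**(b)** Controllable events are unobservable, so the run $\rho'$ of Lemma 4.1 has observation $\alpha$. It starts where $\rho$ starts, and it makes each secret visit of $\rho$ at the same depth. If $\rho$ ends in a secret state, so does $\rho'$. Thus $\rho'$ has a cover of the kind that $\rho$ needs, and its plain lift covers $\rho$.

**(c)** Depth $0$ is handled as in (a). For depth $1$, choose a run of $G'$ with observation $\alpha$ that ends with an observable transition. If the source of this transition is secret, replace the run by a $1$-clean cover, cut after its last observable event. In either case the last transition now has a non-secret source. It is also controllable, so the plain lift ends in a fresh state and is $1$-clean.

**(d)** For $\beta,\beta'\in(\Sigma_c\cap\Sigma_o)^*$, write $\beta\sim\beta'$ if their truncations to at most $K+1$ initial letters agree and
$$\{[w]_\equiv: w\in\Sigma_c^*,\ P(w)=\beta\}=\{[w]_\equiv: w\in\Sigma_c^*,\ P(w)=\beta'\}.\tag{1}$$
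This is a congruence, because the words projecting to $\beta_1\beta_2$ are the products of words projecting to $\beta_1$ and $\beta_2$. If $\beta\sim\beta'$ and $|\beta|\le K$, then $\beta=\beta'$.

Define $w\approx w'$ by $w\equiv w'$ and $P(w)\sim P(w')$. The index of $\approx$ gives the stated bound. Take $\rho^+$ and $\rho'$ from Lemma 4.1, and adjust them as follows.

- For SCSO, $\rho=\rho^+$, and $\rho'$ ends in the same secret state.
- For SISO and Inf-SSO, replace $\rho$ by $\rho^+$. A prefix of a cover of $\rho^+$ covers the original run.
- For $K$-SSO, fix a secret visit of $\rho$ at depth $k\le K$. Each piece of $\rho$ after this visit has at most $K$ observable events. If it ends in $X$, its replacement therefore has the same observation. If the last piece ends in a fresh state, its observation is a prefix of that of its replacement, and we cut $\rho'$ at this prefix. Now $\rho'$ also has a secret visit at depth $k$.

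In every case, the observations of $\rho$ and $\rho'$ have the forms
$$\beta_0\sigma_1\beta_1\cdots\sigma_r\beta_r\qquad\text{and}\qquad\beta_0'\sigma_1\beta_1'\cdots\sigma_r\beta_r',$$
where $\sigma_i\in\Sigma_{uc}$ and $\beta_i\sim\beta_i'$. Let $\tau'$ cover $\rho'$ in $G'$. All uncontrollable events are observable, so its string is $v_0'\sigma_1\cdots\sigma_rv_r'$ with $v_i'\in\Sigma_c^*$ and $P(v_i')=\beta_i'$.

Call segment $i$ *long* if $|\beta_i'|>K$. For a long segment, (1) gives $v_i\equiv v_i'$ with $P(v_i)=\beta_i$. Then $v_i\approx v_i'$, and both words are nonempty. For every other segment, put $v_i=v_i'$. The corresponding lift $\tau$ has the observation of $\rho$, and it is non-secret if $\tau'$ is.

Finally, suppose that $\tau'$ has a non-secret suffix with $k\le K$ observable events. If this suffix contains no transition of a long segment, the corresponding suffix of $\tau$ is non-secret. Otherwise it contains the end of the last long segment and everything after it. Then $\tau$ is non-secret after the first transition of that segment, and at least $K$ observable events follow this transition. In both cases $\tau$ is $k$-clean. ∎

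The theorem proves that the following procedure is sound and complete in cases (a)–(d).

**Algorithm 1** (Enforcement by rewiring).

1. Compute the bound of Theorem 4.2.
2. For each rewiring $G'$ within this bound, test whether $\mathcal L(G')=\mathcal L(G)$ and whether $G'$ is opaque.
3. Return the first $G'$ that passes both tests. If none does, return "No".

**Remark 3.** If one only requires $\mathcal L(G')\subseteq\mathcal L(G)$, the problem is decidable for every notion and architecture. Deleting all observable controllable transitions from $G'$ preserves opacity, because a cover has the observation of the run it covers. We may therefore remove these events from the instance and apply case (b), whose proof works with inclusion. So the undecidability below depends on the requirement to keep the behavior.

### 4.3 The complexity of enforcing Inf-SSO

The next lemma uses the standard technique of comparing addresses bit by bit, as in [14].

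**Lemma 4.3.** *Given NFAs for languages $R_0,\dots,R_m\subseteq\Delta^+$, it is EXPSPACE-hard to decide whether*
$$\Delta^+\subseteq R_0\cup\Delta^*(R_1\cap\dots\cap R_m)\Delta^*.\tag{2}$$

*Proof.* The following problem is EXPSPACE-complete [14, 15]. We are given tiles, horizontal and vertical compatibility relations, a first and a last tile, and $k$ in unary. We ask whether some rectangle of width $2^k$ has a compatible tiling that begins and ends with the given tiles.

Write a tiling row by row as a sequence of *blocks*, each consisting of a tile and its $k$-bit column address. Let $R_0$ contain the nonempty words with one of these defects:

- a malformed block;
- a wrong first or last tile;
- a first address other than $0$, or a last address other than $2^k-1$;
- a wrong increment modulo $2^k$;
- a horizontal conflict.

An NFA of polynomial size guesses the defect. For an increment, it guesses the wrong bit.

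The remaining languages consist of sequences of at least two blocks. One requires the first and last tiles to be vertically incompatible. One requires exactly one block after the first to have address $0$. For each address bit, one requires the first and last blocks to agree on that bit. All have NFAs of polynomial size.

In a word outside $R_0$, a factor belongs to their intersection exactly when it joins two vertically adjacent, incompatible tiles. Hence (2) fails exactly when a tiling exists. EXPSPACE is closed under complement, so the lemma follows. ∎

**Theorem 4.4.** *Problem 1 for Inf-SSO is EXPSPACE-complete. It is EXPSPACE-hard already when $\Sigma_c=\Sigma_o$.*

*Proof.* For membership, guess a rewiring of exponential size, using Theorem 4.2(a). Language equality and Inf-SSO are inclusions between NFA languages, so they can be tested in space polynomial in its size. Savitch's theorem gives the upper bound.

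For hardness, take an instance of (2). We may assume that every $R_i$ is nonempty and, after adding one language, that $R_1=\Delta^+$. Let $\Sigma_c=\Sigma_o=\Delta\cup\{d\}$, with further events $e_1,\dots,e_m,f$. The system has the following parts.

- An initial state $x_0$ has loops on $\Delta$ and transitions $x_0\xrightarrow{e_i}x$ and $x_0\xrightarrow{e_i}s_i$ for every $i\ge1$. The state $x$ has no outgoing transition.
- For each $i\ge1$, a trim automaton for $R_i$ leads from $s_i$ to a common state $y$.
- The only transition leaving $y$ is $y\xrightarrow{f}z$. The state $z$ has loops on $\Delta$ and a $d$-transition to a dead state.
- A separate trim automaton for $R_0d$ has its own initial state.

The secret states are $s_1,\dots,s_m$. Thus
$$\mathcal L(G)=Pr\Big(R_0d\ \cup\ \bigcup_{i\ge1}\Delta^*e_iR_if\Delta^*d\Big).$$

If (2) holds, connect $x$ to $y$ through fresh states by a trim automaton for $R=\bigcap_{i\ge1}R_i$. The language is unchanged. Non-secret runs produce $\Delta^*$, $R_0d$, and $\Delta^*R\Delta^*d$, which include all observations.

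Conversely, let $G'$ be a solution and $w\in\Delta^+\setminus R_0$. The observation $wd$ occurs, so it has a non-secret run. Its string must be $w_1e_iw_2fw_3d$ with $w=w_1w_2w_3$. Since the run avoids $s_i$, it reads $w_2$ from $x$ to $y$. Hence $e_jw_2f\in\mathcal L(G')=\mathcal L(G)$ for every $j\ge1$. This gives $w_2\in R$ and proves (2). ∎

## 5 The undecidable cases

**Theorem 5.1.** *Problem 1 is undecidable for systems with $\Sigma_o=\{a,d\}$ in each of the following settings:*

1. *$\Sigma_c=\{a\}$, for SCSO, SISO, or $K$-SSO with any fixed $K\ge1$;*
2. *$\Sigma_c=\{a,d\}$, for SCSO, SISO, or $K$-SSO with any fixed $K\ge2$.*

In both settings all other events are unobservable and uncontrollable. We call them *hidden*. One transition structure serves for all cases.

### 5.1 Inclusions between sets of integers

A unary *conjunctive grammar* in binary normal form has rules $A\to a$ and conjunctive rules
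$$A\to B_1C_1\ \&\ \cdots\ \&\ B_lC_l\qquad(l\ge1).$$
Each nonterminal $A$ defines a set $L_A$ of positive integers by induction. We have $m\in L_A$ if $m=1$ and $A\to a$ is a rule, or if some conjunctive rule for $A$ satisfies $m\in L_{B_i}+L_{C_i}$ for all $i$. Here $+$ is elementwise addition. Every conjunctive grammar can be effectively put in this form, up to the empty word [16]. We use two published results.

- **(Jeż [17].)** Every set of positive integers whose base-$4$ representations form a regular language is defined by such a grammar.
- **(Jeż and Okhotin [18].)** It is undecidable whether $L_S=\emptyset$, given such a grammar and a nonterminal $S$.

Take an instance of the second problem. By the first result, we can add disjoint fixed grammars with nonterminals $E$ and $F$, where $L_E$ is the set of powers of $4$ and $L_F$ is the set of all other positive integers.

Introduce variables $Y_A$ and $Y_A'$ for each nonterminal $A$, a variable $Y_\pi$ for each conjunctive rule $\pi$, and a variable $Z$. They range over sets of positive integers. Let $\mathcal E$ consist of the following inclusions:

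- $Y_A\subseteq\bigcup_\pi Y_\pi$ for each $A$, where $\pi$ ranges over the conjunctive rules for $A$, and $\{1\}$ is added to the union if $A\to a$ is a rule;
- $Y_\pi\subseteq Y_B+Y_C'$ for each conjunct $BC$ of each $\pi$;
- $Y_A'\subseteq Y_A$ for each $A$;
- $\{1\}\subseteq Z$, $\quad Z+1\subseteq Z\cup(Y_S+1)$, and $Z\subseteq Y_E\cup Y_F$.

Determining a set through upper bounds on it and on its complement is a device from [19]. Here it serves to rule out periodic solutions.

**Lemma 5.2.** *If $L_S\ne\emptyset$, then $\mathcal E$ has a solution in finite sets. If $L_S=\emptyset$, then $\mathcal E$ has no solution in ultimately periodic sets.*

*Proof.* Let $m\in L_S$ and $M=\{1,\dots,m\}$. A solution is given by
$$Z=M,\qquad Y_A=Y_A'=L_A\cap M,\qquad Y_\pi=M\cap\bigcap_{BC\text{ in }\pi}(L_B+L_C).$$

In any solution, the first three families give $Y_A\subseteq L_A$ for all $A$. This follows by induction on the elements, since positive summands are smaller than their sum. If $L_S=\emptyset$, then $Y_S=\emptyset$, so $Z$ contains every positive integer. The last inclusion then forces $Y_E=L_E$, which is not ultimately periodic. ∎

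### 5.2 The structure of the system

Number the inclusions of $\mathcal E$ by $1,\dots,J$. Each has one *term* on the left and a union of terms on the right. A term has the form $\{1\}$, $Y$, $Y+1$, or $Y_B+Y_C'$. Different occurrences count as different terms. A left term contains at most one variable.

For a term $t$, let $V_t$ be its set of variables and $c_t\in\{0,1\}$ its constant part. Assign distinct powers of two $r_Y$ to the variables, and put
$$r(V)=\sum_{Y\in V}r_Y,\qquad D=1+\sum_Yr_Y,\qquad p=D(J+1).$$
For a term $t$ of inclusion $j$, put
$$\ell_t=pc_t+Dj-r(V_t)\ \ge1 .$$
The system $G$ has two initial states $x_0,x_0'$ and four groups of transitions.

**Observable transitions.** These form the following disjoint parts.

- For each variable $Y$, the *main cell* is an $a$-path of length $r_Y+p$ from $x_Y$ to $y_Y$, together with an $a$-cycle of length $p$ through $y_Y$. Its paths from $x_Y$ to $y_Y$ have lengths $r_Y+pm$, $m\ge1$.
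- For each $Y$, the *spare cell* is a copy of the main cell, from $\hat x_Y$ to $\hat y_Y$.
- For each term $t$, the *term cell* is an $a$-path of length $\ell_t$ from $x_t$ to $y_t$.
- There is an $a$-cycle $b_0\to b_1\to\dots\to b_{D-1}\to b_0$.
- Two states $z_0,z_1$ each have an $a$-loop.
- There are transitions $g_*\xrightarrow{d}h_*$ for $*\in\{L,R,0,1\}$, and $q\xrightarrow{d}q'$.

**Links.** A *link* is a pair of parallel transitions labeled by two new hidden events, one of *color* $0$ and one of color $1$. The links are as follows.

- (L1) From $y_{Y_B}$ to $x_{Y_C'}$ whenever $Y_B+Y_C'$ is a term, and from $y_Y$ to $x_t$ whenever $Y$ is the last variable of $t$.
- (L2) From $y_t$ to $g_L$ for each left term $t$, from $y_t$ to $g_R$ for each right term $t$, and from $b_i$ to $g_R$ for each $i\ne0$.
- (L3) From $h_L$ to $q$, and from $h_R$ to $q$.

**Shadow transitions.** Each link event $e$ of color $i$ labels further transitions.

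- If its link is in (L1) and leaves $y_Y$, then $e$ leads from each of $\hat y_Y$ and $z_i$ to both $z_0$ and $z_1$.
- If its link is in (L2), then $e$ leads from $z_i$ to both $g_0$ and $g_1$.
- If its link is in (L3), then $e$ leads from $h_i$ to $q$.

**Start transitions.** The *entries* are the states $x_Y,\hat x_Y,x_t,b_0,z_0,z_1,g_L,g_R,g_0,g_1$. Each entry has its own new hidden *start event*, except that $x_Y$ and $\hat x_Y$ share one. This event labels a transition from $x_0$ to the entry. For the entries $x_Y$ and $x_t$, it also labels a transition from $x_0'$ to the entry.

The system is accessible. Its secret states are
$$X_S=\begin{cases}\{x_0',g_L,h_L,g_0,g_1\}\cup\{\hat x_Y: Y\text{ a variable}\}&\text{for SCSO and SISO},\\[2pt] \{g_L,h_0,h_1\}&\text{for }K\text{-SSO}.\end{cases}$$

A rewiring will store the value of $Y$ in its main cell. The spare cells and shadow transitions keep the language independent of that value, but provide no useful covers. Opacity will then say that every number of $a$'s leading to $g_L$ also leads to $g_R$.

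Consider a run that starts, crosses the cells of a possibly empty set $V$ of variables, and then crosses the cell of a term $t$ of inclusion $j$. No variable repeats, because links between variable cells go from unprimed to primed variables. If the cell of $Y$ is crossed with length $r_Y+pm_Y$, the observation is $a^N$, where
$$N=p\Big(c_t+\sum_{Y\in V}m_Y\Big)+Dj+r(V)-r(V_t)>0.\tag{3}$$
We have $|r(V)-r(V_t)|<D$, and distinct sets have distinct values of $r$. Therefore
$$D\mid N\iff V=V_t.\tag{4}$$
In that case $N=pm+Dj$ with $m=c_t+\sum m_Y$. Since $0<Dj<p$, the number $N$ determines both $m$ and $j$.

### 5.3 What a rewiring can change

Let $\mathrm{Out}(y)$ be the set of hidden events enabled at $y$. It is the same in $G$ and in every rewiring, and it is empty at fresh states. Call $y$ a *port* if $\mathrm{Out}(y)\ne\emptyset$. Call $y_Y$ and $\hat y_Y$ *twins*.

**Lemma 5.3.** *Let $G'$ be a rewiring with $\mathcal L(G')=\mathcal L(G)$. Let $x$ be an entry, $y$ a port, and $w\in\{a,d\}^*$.*

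1. *If $w$ leads from $x$ to $y$ in $G'$, then it leads from $x$ to $y$ or to the twin of $y$ in $G$.*
2. *If $x$ is in no main or spare cell and $w$ leads from $x$ to $y$ in $G$, then it does so in $G'$.*

*Proof.* First let $y,y'$ be non-initial ports with $\mathrm{Out}(y)\subseteq\mathrm{Out}(y')$. We claim that they are equal or twins. The sources of links have pairwise disjoint $\mathrm{Out}$-sets, each containing both colors, and twins have equal sets. The remaining non-initial ports are $z_0,z_1,h_0,h_1$. Their sets are pairwise disjoint, and each has only one color. Each also contains events of links from at least two different sources. So no other inclusion is possible.

Let $\iota$ be the start event of $x$. It leads only to $x$, or to the entries of two identical cells whose ports are twins. The observable transitions of $G$ are deterministic. Hence
$$\{e\text{ hidden}:\ \iota we\in\mathcal L(G)\}=\mathrm{Out}(y'),$$
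where $y'$ is the state reached from $x$ by $w$ in $G$. The set is empty if there is no such state.

For item 1, we have $\iota we\in\mathcal L(G')$ for every $e\in\mathrm{Out}(y)$. So $y'$ exists and $\mathrm{Out}(y)\subseteq\mathrm{Out}(y')$. The state $y'$ is not initial and enables no start event, so $y$ is not initial either. The claim applies.

For item 2, choose $e\in\mathrm{Out}(y)$. Then $\iota we\in\mathcal L(G')$, and $\iota$ leads only to $x$. So $w$ leads from $x$ to some port in $G'$. By item 1 this port is $y$, which has no twin. ∎

### 5.4 Correctness of the reduction

**Proposition 5.4.** *If $\mathcal E$ has a solution in finite sets, then Problem 1 has a solution in every setting of Theorem 5.1.*

*Proof.* Let $\nu$ be a finite solution of $\mathcal E$. Delete the $a$-transitions of each main cell. For every $m\in\nu(Y)$, add an $a$-path of length $r_Y+pm$ from $x_Y$ to $y_Y$ through fresh states. Call the result $G'$.

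*The language is unchanged.* The original cells can follow the new paths, so $\mathcal L(G')\subseteq\mathcal L(G)$.

Conversely, a run of $G$ that avoids the main cells survives in $G'$. Any other run begins with the start event of some $x_Y$. Its string can be read from $x_0$ through the spare cell of $Y$ and then through shadow transitions. Whenever there is a choice between $z_0,z_1$ or between $g_0,g_1$, choose the index equal to the color of the next hidden event, or either index if there is none.

*If $g_L$ is reached with observation $a^N$, then a non-secret run reaches $g_R$ with observation $a^N$.* For $N=0$, use the start event of $g_R$. If $D\nmid N$, use the cycle through $b_0$. Otherwise, (3) and (4) give $N=pm+Dj$, where $m$ belongs to the value of the left term of inclusion $j$. Then $m$ belongs to the value of some right term $t$ of that inclusion. Start at $x_0$, cross the main cells of the variables of $t$ with suitable lengths, and then cross the cell of $t$. This run is non-secret and reaches $g_R$ with observation $a^N$.

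*The system $G'$ is opaque.* A non-secret run to $g_R$ extends through $h_R,q,q'$ without meeting a secret state. So every run through $g_L$ has a non-secret cover. The cycle through $b_0$ gives a non-secret run for every observation in $a^*$.

For SCSO, a run ending in a secret state has its observation in $a^*$ or passes through $g_L$. It is therefore covered.

For SISO, a run from $x_0'$ uses no spare cell and no shadow transition. If it avoids $g_L$, changing its first state to $x_0$ makes it non-secret. Otherwise it is already covered.

For $K$-SSO, only visits to $h_0$ and $h_1$ remain. After such a visit the run continues to $q$ by a hidden event, or can be so extended. Its suffix from $q$ is non-secret and has the required number of observable events. ∎

**Proposition 5.5.** *If Problem 1 has a solution in some setting of Theorem 5.1, then $\mathcal E$ has a solution in ultimately periodic sets.*

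*Proof.* Let $G'$ be a solution, and define
$$\nu(Y)=\{m\ge1:\ y_Y\in\delta'(x,a^{r_Y+pm})\text{ for some non-secret }x\in\{x_Y,\hat x_Y\}\}.$$
These sets are ultimately periodic because $G'$ is finite. Let $m$ belong to the value under $\nu$ of the left term $t$ of inclusion $j$, and put $N=pm+Dj$. We show that $m$ belongs to the value of a right term of that inclusion.

*Step 1: a run through $g_L$.* The term $t$ has at most one variable. The definition of $\nu$ and Lemma 5.3(2) give a run of $G'$ that reaches $g_L$ with observation $a^N$. For SCSO and SISO we can start it at $x_0'$, since the definition of $\nu$ then uses only $x_Y$.

By Lemma 5.3(2), the run continues by $d$ to $h_L$, and then by a link to $q$. It can read a second $d$ there. Indeed, every (L3) event leads only to $q$, and such an event is followed by $d$ in a string of $\mathcal L(G')$.

*Step 2: a cover through $g_R$.* In every string of $\mathcal L(G)$, the first $d$ directly follows a hidden event all of whose transitions end in $\{g_L,g_R,g_0,g_1\}$. So every run of $G'$ reads its first $d$ from one of these states $g_*$, having entered it by a hidden transition.

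- For SCSO and SISO, Step 1 gives a non-secret run with observation $a^Nd$. It uses $g_R$, because the other three states are secret.
- For $K$-SSO with $K\ge1$ and $d$ uncontrollable, there is a $1$-clean run with observation $a^Nd$. Its $d$-transition is an original transition $g_*\xrightarrow{d}h_*$ with both endpoints non-secret. Hence $*=R$.
- For $K$-SSO with $K\ge2$, there is a $2$-clean run with observation $a^Ndd$. Its string lies in $\mathcal L(G)$, so a hidden event follows its first $d$. By Lemma 5.3(1), the first $d$-transition is $g_*\xrightarrow{d}h_*$. Both endpoints are non-secret, so again $*=R$.

Thus some run enters $g_R$ by a hidden transition, with observation $a^N$. All entries $x_Y$ or $\hat x_Y$ on this run are non-secret. For SCSO and SISO the whole run is non-secret, and for $K$-SSO no such entry is secret.

*Step 3: the shape of this run.* The run begins with a start event. Cut it at its hidden transitions. By Lemma 5.3(1), each stretch between two consecutive hidden transitions matches a path of $G$, except that its endpoint may be exchanged with its twin.

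After a hidden transition into $z_0,z_1,g_0$, or $g_1$, all later hidden transitions are therefore shadow transitions. None of these enters $g_R$. Thus the run takes no such transition, and in particular no hidden transition from any $\hat y_Y$.

Its start event is not that of $g_R$, since $N>0$. It is not that of $b_0$, since $D\mid N$. Consequently the run crosses some variable cells, each from a non-secret entry to $y_Y$, and then the cell of a right term $t'$.

By Lemma 5.3(1), the lengths of these stretches are $r_Y+pm_Y$ and $\ell_{t'}$. By definition, $m_Y\in\nu(Y)$. Since $D\mid N$, equations (3) and (4) show that the variables crossed are exactly those of $t'$, that $t'$ belongs to inclusion $j$, and that $m=c_{t'}+\sum m_Y$. Hence $m$ belongs to the value of $t'$. ∎

*Proof of Theorem 5.1.* The system $G$ is computable from the grammar. By Lemma 5.2 and Propositions 5.4 and 5.5, Problem 1 has a solution if and only if $L_S\neq\emptyset$. This is undecidable. ∎

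*Proof of Theorem 3.2.* Every case declared decidable falls under one of (a)–(d) in Theorem 4.2, so Algorithm 1 solves it. Setting 2 of Theorem 5.1 uses only the two types in the last row of the table. Setting 1 uses only the three types in the middle row. The complexity statement is Theorem 4.4. ∎

**Remark 4.** In the undecidable cases, no computable function of the input bounds the number of fresh states in a smallest solution. Such a bound would make Algorithm 1 a decision procedure.

## 6 Concluding remarks

We classified the decidability of enforcing strong state-based opacity by changing controllable transitions and adding non-secret states, while keeping the generated language. Inf-SSO admits a complete synthesis algorithm for all systems, and its existence problem is EXPSPACE-complete. SCSO, SISO, and $K$-SSO with $K\ge1$ admit none in general. Among architectures, Theorem 3.2 lists exactly those that restore decidability.

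Several finer questions remain. We have not determined the exact complexity of the other decidable cases. Our reduction uses a nondeterministic system with two observable events, so it does not cover deterministic systems or a single observable event. One could also ask that only the set of observations be preserved.
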